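\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}{\sc Lemma}[section]
\newtheorem{corollary}{Corollary}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\dd}{\partial}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{A short proof of the approximate permutation of modes in the Schr\"odinger equation with Dirac potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Castro and Duca on the equation $i\dd_t\psi=-\dd^2_{xx}\psi+\eta(t)\sum_{j=1}^J\delta_{x=a_j(t)}\psi$ in $(0,1)$ with Dirichlet conditions. It asserts that smooth controls $\eta\geq0$ and $a_j$ with arbitrarily small derivatives can perform any permutation of the first $M$ eigenmodes, in large time, up to phases and to an arbitrarily small $L^2$ error. In our proof the points $a_j$ stay at rest at suitable positions, and one point is enough. The intensity $\eta$ is an explicit sequence of weak resonant pulses. The argument consists of Gronwall's inequality, a remark on sums of two squares and an integration by parts.
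\end{abstract}

\section{Introduction}

This note concerns a quantum particle in the interval $(0,1)$, subject to $J$ Dirac potentials with a common intensity:
\begin{equation}\label{eq}
\left\{
\begin{array}{ll}
i\dd_t\psi=-\dd^2_{xx}\psi+\eta(t)\sum_{j=1}^J\delta_{x=a_j(t)}\psi, & x\in(0,1),\ t\in(0,T),\\
\psi(t,0)=\psi(t,1)=0,\\
\psi(0)=\psi^0.
\end{array}
\right.
\end{equation}
The controls are $\eta:[0,T]\to\R^+=[0,\infty)$ and $a_j:[0,T]\to(0,1)$. For $\eta=0$, the eigenmodes and the eigenvalues are
$$
w_n(x)=\sqrt2\sin(n\pi x),\qquad \nu_n=n^2\pi^2,\qquad n\in\N^*.
$$

Castro and Duca \cite[Theorem 3.1]{CD} showed that $M-1$ Dirac potentials, switched off at the initial and final times, can approximately permute $w_1,\dots,w_M$ in any prescribed way, up to phases, while $\eta'$ and the $a_j'$ remain small. Their method comes from Turaev \cite{Tur} and from Duca, Joly and Turaev \cite{DJT}. High walls are raised, displaced and removed. This requires a well-posedness theory for moving singularities, an adiabatic theorem for operators with varying domains, the limit of the eigenfunctions as $\eta\to\infty$, and a separate estimate at each crossing of the limit eigenvalues.

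\medskip

We prove the same theorem without these four ingredients. The statement bounds the derivative of $\eta$, and such a bound allows $\eta$ to oscillate at a given frequency if its amplitude is small. We therefore leave the points at rest and use resonance: a weak oscillation of frequency $\nu_n-\nu_k$ slowly transfers energy between $w_k$ and $w_n$.

Two obstacles have to be removed. The first is that distinct pairs of modes may share a frequency, as in $5^2-1^2=7^2-5^2$. We avoid this by making every exchange with one auxiliary mode $w_N$, where $N>M^2$ is a power of $2$. The second is that a Dirac potential is not an operator on $L^2$. However, its matrix in the basis $(w_n)$ has bounded entries, and the solution stays bounded in $H^1_0$ during a pulse. A pulse of amplitude $h$ then produces an error of order $h/m^2$ through each non-resonant mode $w_m$, and these errors can be summed.

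As an example, let $M=2$ and $N=8$, with one Dirac potential at $x=1/10$. We apply three pulses, with frequencies close to $63\pi^2$, $60\pi^2$ and $63\pi^2$. Up to phases and small errors, they act as
$$
w_1\to w_8\to w_2\to w_2,\qquad\qquad w_2\to w_2\to w_8\to w_1,
$$
so the first two modes are exchanged.

\medskip
{\noindent\bf\underline{Some bibliography}}
\smallskip

Resonant pulses, the use of an auxiliary level and the correction of a frequency for the shift of the levels are classical devices of atomic physics. The underlying averaging principle is the rotating wave approximation. It was justified in infinite dimension by Chambrion \cite{Cha}, for couplings given by operators on the state space, and this is the closest earlier work in method. See also \cite{BCC}, and \cite{Duc} for explicit periodic controls on the interval under a related arithmetic condition on squares. Bounding the energy by the total variation of the control is also a known idea, see \cite{BCC2}. In \cite{BCCS}, the coincidences between the frequencies of the square well are removed by perturbing the spectrum. Here the choice of $N$ takes the place of that step.

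Control by the intensity of a Dirac potential at rest was studied by Mantile \cite{Man} and by Balmaseda, Lonigro and P\'erez-Pardo \cite{BLP}. The latter authors place it at the centre of the interval and steer one state of even parity with piecewise constant controls, by regularizing the potential and applying Lie--Galerkin controllability theorems. Lonigro \cite{Lon} characterizes simultaneous approximate controllability when the controls are bounded rank-one operators, a class which does not contain Dirac potentials. None of these results is used below.

\medskip
{\noindent\bf\underline{Scheme of the work}}
\smallskip

Section \ref{sec_well} constructs the propagator for points at rest and bounds the energy. Section \ref{sec_perm} states and proves the permutation theorem. Section \ref{sec_comments} contains remarks on its scope.

\section{Well-posedness}\label{sec_well}

Fix $0<a_1<\dots<a_J<1$. We write $\|\cdot\|$ for the norm of $L^2=L^2((0,1),\C)$. The bracket $\la\cdot,\cdot\ra$, linear in its first argument, is the scalar product of $L^2$ or its extension to $H^{-1}\times H^1_0$. Since
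\begin{equation}\label{sob}
|f(x)|\leq\|\dd_xf\|\qquad\text{for } f\in H^1_0,\ x\in[0,1],
\end{equation}
the formula $A_tf=-\dd^2_{xx}f+\eta(t)\sum_jf(a_j)\delta_{x=a_j}$ defines a bounded map from $H^1_0$ to $H^{-1}$. The matrix of the potential is given by
$$
b_{nm}=\sum_{j=1}^Jw_n(a_j)w_m(a_j),\qquad |b_{nm}|\leq2J .
$$

A \emph{solution} of \eqref{eq} is a function $\psi\in L^\infty(0,T;H^1_0)\cap W^{1,\infty}(0,T;H^{-1})$ such that $\psi(0)=\psi^0$ and $i\dd_t\psi=A_t\psi$ for almost every $t$. We recall that any function with this regularity belongs to $C^0([0,T];L^2)$, and that $\|\psi\|^2$ is absolutely continuous with derivative $2\operatorname{Re}\la\dd_t\psi,\psi\ra$ \cite[Section 5.9.2, Theorem 3]{Eva}. The $H^1_0$ solutions of \cite{CD} lie in this class, so the propagator below coincides with theirs. The next result is classical (compare \cite{Kis}), and we prove it for completeness.

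\begin{theorem}\label{th_well}
Let the points $a_j$ be constant and let $\eta\in C^1([0,T],\R^+)$. For each $\psi^0\in H^1_0$, problem \eqref{eq} has exactly one solution, and
\begin{equation}\label{energy}
\|\dd_x\psi(t)\|^2\leq\big(1+J\eta(0)\big)\exp\Big(J\int_0^T|\eta'(s)|\,ds\Big)\,\|\dd_x\psi^0\|^2,\qquad t\in[0,T].
\end{equation}
The maps $\psi(s)\mapsto\psi(t)$ extend to unitary operators $\Gamma_s^t$ on $L^2$.
\end{theorem}

\begin{proof}
Define $\psi_K(t)\in\operatorname{span}(w_1,\dots,w_K)$ by the finite linear system
\begin{equation}\label{gal}
\la\psi_K(t),w_n\ra=\la\psi^0,w_n\ra-i\int_0^t\la A_s\psi_K(s),w_n\ra\,ds,\qquad n\leq K,
\end{equation}
and set $E=\la A_t\psi_K,\psi_K\ra=\|\dd_x\psi_K\|^2+\eta\sum_j|\psi_K(t,a_j)|^2$. The number $\la A_t\psi_K,\dd_t\psi_K\ra=i\|\dd_t\psi_K\|^2$ has zero real part. Hence, by \eqref{sob},
$$
E'=\eta'\sum_j|\psi_K(t,a_j)|^2\leq J|\eta'|E ,
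$$
and Gronwall's inequality gives \eqref{energy} for $\psi_K$. A subsequence converges weakly-$*$ in $L^\infty(0,T;H^1_0)$ to some $\psi$. Passing to the limit in \eqref{gal} gives $\psi(t)=\psi^0-i\int_0^tA_s\psi(s)\,ds$ in $H^{-1}$, so $\psi$ is a solution. It satisfies \eqref{energy} for almost every $t$, and then for every $t$ by continuity in $L^2$.

Every solution has constant $L^2$ norm, because $\la A_t\psi,\psi\ra$ is real. This yields uniqueness. The construction can start at any time $s$. It also works backwards, since $\overline{\psi(s-t)}$ solves the equation with intensity $\eta(s-t)$. Thus $\psi(s)\mapsto\psi(t)$ is a linear bijection of $H^1_0$ preserving the $L^2$ norm, and it extends to a unitary operator.
\end{proof}

\section{Permutation of the eigenmodes}\label{sec_perm}

Our main result reads as follows.

\begin{theorem}\label{th}
Let $M,J\in\N^*$ and let $N>M^2$ be a power of $2$. Let $0<a_1<\dots<a_J<1$ be constant points such that
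\begin{equation}\label{hyp}
b_{kN}\neq0\qquad\text{for }k=1,\dots,M.
\end{equation}
For every permutation $\sigma$ of $\{1,\dots,M\}$ and all $\varepsilon,\kappa>0$, there are $T>0$ and $\eta\in C^\infty([0,T],\R^+)$ with the following properties:
\begin{itemize}
\item $\eta$ vanishes near $0$ and $T$, $\|\eta\|_{L^\infty}\leq\kappa$ and $\|\eta'\|_{L^\infty}\leq\kappa$;
\item for each $k\leq M$, there is $\alpha_k\in\C$ with $|\alpha_k|=1$ and
\begin{equation}\label{goal}
\big\|\Gamma_0^T\sin(k\pi x)-\alpha_k\sin(\sigma(k)\pi x)\big\|\leq\varepsilon .
\end{equation}
\end{itemize}
One can take $T\leq C\max\{1,\varepsilon^{-2},\kappa^{-1}\}$, where $C$ depends only on $M$, $N$ and the points $a_j$.
\end{theorem}

The theorem of Castro and Duca is a special case. Its printed statement introduces $\varepsilon$ and $\kappa$ by ``there exist''. We obtain it in the strong form, where both are arbitrary as in \cite{DJT}.

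\begin{corollary}[{\cite[Theorem 3.1]{CD}}]\label{cor}
Let $\sigma$ be a permutation of $\{1,\dots,M\}$ and let $\varepsilon,\kappa>0$. There are $T>0$, an intensity $\eta\in C^\infty([0,T],\R^+)$ with $\eta(0)=\eta(T)=0$, and non-intersecting paths $a_1,\dots,a_{M-1}\in C^\infty([0,T],(0,1))$, such that $|\eta'|\leq\kappa$, $|a_j'|\leq\kappa$, and \eqref{goal} holds for every $k\leq M$ with some $\alpha_k$ of modulus one.
\end{corollary}

\begin{proof}
For $M=1$, take $\eta=0$. Otherwise, apply Theorem \ref{th} to $J=M-1$ distinct constant points of $(0,1/N)$. The functions $w_1,\dots,w_N$ are positive on this interval, so \eqref{hyp} holds.
\end{proof}

In the rest of the section we work under the assumptions of Theorem \ref{th}. Put
$$
S=\{1,\dots,M\}\cup\{N\},
$$
and for $k\leq M$ let $\tau_k$ be the transposition of $S$ which exchanges $k$ and $N$. The proof has three steps:
\begin{enumerate}
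\item among the pairs of modes which meet $S$, only $\{k,N\}$ has frequency $\nu_N-\nu_k$;
\item a weak pulse near this frequency performs $\tau_k$;
\item the transpositions $\tau_k$ generate $\sigma$.
\end{enumerate}

\subsection{The resonances}

\begin{lemma}\label{le_res}
Let $k\leq M$, $n\in S$, $m\in\N^*$ and $\ell\in\{-1,0,1\}$. The integer
\begin{equation}\label{p}
p=n^2-m^2+\ell(N^2-k^2)
\end{equation}
vanishes exactly when $(n,m,\ell)$ is one of $(n,n,0)$, $(k,N,1)$, $(N,k,-1)$.
\end{lemma}

\begin{proof}
These triples give $p=0$, and the case $\ell=0$ is clear. Suppose that $p=0$ and $\ell=\pm1$.

Let $n\leq M$. If $\ell=-1$, then $m^2\leq2M^2-N^2<0$, which is absurd. If $\ell=1$, then $|m-N|(m+N)=|n^2-k^2|<N$. This forces $m=N$ and $n=k$.

Let $n=N$. If $\ell=-1$, then $m=k$. If $\ell=1$, then $m^2+k^2=2N^2$. A sum of two squares is a multiple of $4$ only if both squares are even. Writing $N=2^r$, we can therefore halve $m$ and $k$ together $r$ times. So $N$ divides $k$, which contradicts $1\leq k<N$.
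\end{proof}

\subsection{Averaging result}

Fix $k\leq M$ and a nonnegative function $\chi\in C_c^\infty(0,1)$ with integral $\pi/|b_{kN}|$. Let $X(s)=\int_0^s\chi$. For $0<h\leq1$ and $0\leq t\leq1/h$, define the phases and the pulse
\begin{equation}\label{pulse}
\theta_n(t)=\nu_nt+b_{nn}X(ht),\qquad
\eta_k(t)=h\chi(ht)\Big(1+\cos\big(\theta_N(t)-\theta_k(t)\big)\Big).
\end{equation}
The constant $1$ makes the pulse nonnegative. It also shifts the levels, and the term $b_{nn}X(ht)$ accounts for this shift. From now on, $C$ denotes constants which depend only on $M$, $N$, the points $a_j$ and $\chi$. Since $|\theta_N'-\theta_k'|\leq C$, we have
\begin{equation}\label{small}
0\leq\eta_k\leq Ch,\qquad|\eta_k'|\leq Ch .
\end{equation}

\begin{lemma}\label{le_pulse}
Let $U_k=\Gamma_0^{1/h}$ be the propagator for the intensity $\eta_k$. For each $d\in S$, there is $\alpha\in\C$ with $|\alpha|=1$ such that
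$$
\|U_kw_d-\alpha w_{\tau_k(d)}\|\leq C\sqrt h .
$$
\end{lemma}

\begin{proof}
Let $\psi(t)=\Gamma_0^tw_d$ and $c_n(t)=e^{i\theta_n(t)}\la\psi(t),w_n\ra$. Each $c_n$ is Lipschitz, and derivatives are understood almost everywhere.

\smallskip
\noindent{\bf 1) Uniform bounds.} By \eqref{small}, $\int_0^{1/h}|\eta_k'|\leq C$, so \eqref{energy} gives $\|\dd_x\psi(t)\|\leq C$. From \eqref{sob} and the Cauchy--Schwarz inequality,
\begin{equation}\label{bounds}
|\psi(t,x)|\leq C,\qquad\sum_{m\geq1}|c_m(t)|\leq\Big(\sum_{m\geq1}\nu_m^{-1}\Big)^{1/2}\|\dd_x\psi(t)\|\leq C .
\end{equation}
Testing the equation against $w_n$, we find
\begin{equation}\label{cn}
ic_n'=-h\chi(ht)\,b_{nn}c_n+\eta_k\,e^{i\theta_n}\sum_{j=1}^J\psi(t,a_j)w_n(a_j).
\end{equation}
In particular, with one constant for all indices,
\begin{equation}\label{slow}
|c_n'|\leq Ch\qquad\text{for every }n\in\N^* .
\end{equation}

\smallskip
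\noindent{\bf 2) The resonant terms.} Let $n\in S$. In \eqref{cn}, we expand $\psi(t,a_j)=\sum_me^{-i\theta_m}c_mw_m(a_j)$ and use $1+\cos y=\sum_{\ell=-1}^{1}2^{-|\ell|}e^{i\ell y}$. The last term of \eqref{cn} becomes
\begin{equation}\label{series}
h\chi(ht)\sum_{m\geq1}\sum_{\ell=-1}^{1}2^{-|\ell|}\,b_{nm}\,e^{i(\theta_n-\theta_m+\ell(\theta_N-\theta_k))}\,c_m .
\end{equation}
The phase in \eqref{series} equals $\pi^2pt+qX(ht)$, where $p$ is given by \eqref{p} and
$$
q=b_{nn}-b_{mm}+\ell(b_{NN}-b_{kk}),\qquad |q|\leq4J .
$$
For the triples listed in Lemma \ref{le_res}, this phase is identically zero. The triple $(n,n,0)$ cancels the first term on the right of \eqref{cn}. Let $R_n$ be the sum of the terms of \eqref{series} with $p\neq0$, and set $\gamma(t)=\frac12b_{kN}X(ht)$. We obtain
\begin{equation}\label{system}
ic_k'=\gamma'c_N+R_k,\qquad ic_N'=\gamma'c_k+R_N,\qquad ic_n'=R_n\quad\text{for }n\in S\setminus\{k,N\}.
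\end{equation}

\smallskip
\noindent{\bf 3) The remaining terms.} Let $g$ be one of the functions $1$, $e^{i\gamma}$, $e^{-i\gamma}$. Each term of $gR_n$ has the form $h\,e^{i\pi^2pt}F(t)$, with
$$
F(t)=2^{-|\ell|}\,b_{nm}\,\chi(ht)\,g(t)\,e^{iqX(ht)}\,c_m(t).
$$
The function $F$ vanishes at $0$ and at $1/h$. Each of its factors is bounded by $C$ and has a derivative bounded by $Ch$, uniformly in $m$; for $c_m$, this is \eqref{bounds} and \eqref{slow}. Hence $|F'|\leq Ch$, and an integration by parts gives
$$
\Big|\int_0^{1/h}h\,e^{i\pi^2pt}F(t)\,dt\Big|\leq\frac{h}{\pi^2|p|}\int_0^{1/h}|F'(t)|\,dt\leq\frac{Ch}{|p|}.
$$
Here $|p|\geq\max\{1,m^2-2N^2\}$, so the sum of $1/|p|$ over $m$ and $\ell$ is at most $C$. By \eqref{bounds} we may integrate the series term by term. Therefore
\begin{equation}\label{rem}
\Big|\int_0^{1/h}gR_n\,dt\Big|\leq Ch\qquad\text{for }n\in S.
\end{equation}

\smallskip
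\noindent{\bf 4) Conclusion.} For $n\in S\setminus\{k,N\}$, \eqref{system} and \eqref{rem} give $c_n(1/h)=c_n(0)+O(h)$. The first two equations of \eqref{system} can be written as
$$
i\big(e^{\pm i\gamma}(c_k\pm c_N)\big)'=e^{\pm i\gamma}(R_k\pm R_N).
$$
We have $\gamma(0)=0$ and $|\gamma(1/h)|=\pi/2$. With $z=e^{i\gamma(1/h)}\in\{i,-i\}$, it follows that $e^{\pm i\gamma(1/h)}=\pm z$. Integrating and using \eqref{rem}, we get
$$
\pm z\,(c_k\pm c_N)(1/h)=(c_k\pm c_N)(0)+O(h).
$$
The sum and the difference of these two relations give
$$
z\,c_N(1/h)=c_k(0)+O(h),\qquad z\,c_k(1/h)=c_N(0)+O(h).
$$
Since $c_d(0)=1$, we have $|c_{\tau_k(d)}(1/h)|\geq1-Ch$ in every case. Choose $\alpha$ of modulus one such that $\bar\alpha\la U_kw_d,w_{\tau_k(d)}\ra\geq0$. As $U_k$ is unitary,
\[
\|U_kw_d-\alpha w_{\tau_k(d)}\|^2=2-2\,|c_{\tau_k(d)}(1/h)|\leq Ch .\qedhere
\]
\end{proof}

\subsection{The control strategy}

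\begin{proof}[Proof of Theorem \ref{th}]
Extend $\sigma$ to $S$ by $\sigma(N)=N$. The transposition of two distinct indices $k,l\leq M$ equals $\tau_k\tau_l\tau_k$, and the identity equals $\tau_1\tau_1$. Hence
$$
\sigma=\tau_{k_L}\circ\dots\circ\tau_{k_1}\qquad\text{with }1\leq L\leq3M .
$$
Let $T=L/h$, and let $\eta$ consist of the pulses $\eta_{k_1},\dots,\eta_{k_L}$ applied one after another. Each pulse vanishes near the ends of its time interval. So $\eta$ is smooth, vanishes near $0$ and $T$, and satisfies \eqref{small}.

We have $\Gamma_0^T=U_{k_L}\cdots U_{k_1}$. These operators are unitary and each $\tau_k$ maps $S$ to itself. Thus Lemma \ref{le_pulse} applies at every stage, the phases multiply and the errors add. For each $k\leq M$, we obtain $\alpha_k$ of modulus one with
$$
\|\Gamma_0^Tw_k-\alpha_kw_{\sigma(k)}\|\leq CL\sqrt h .
$$
It remains to take $h=c\min\{1,\varepsilon^2,\kappa\}$, with $c\in(0,1]$ small enough in terms of $M$, $N$ and the points $a_j$.
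\end{proof}

\section{Comments}\label{sec_comments}

For one Dirac potential at rest at a point $a$, and $M\geq2$, the conclusion of Theorem \ref{th} holds if and only if $\sin(k\pi a)\neq0$ for all $k\leq M$. Indeed, if $w_k(a)=0$, then $e^{-i\nu_kt}w_k$ solves \eqref{eq} for every $\eta$, and this mode cannot be moved. For the converse, note that $3$ divides a sum of two squares only if it divides both. So Lemma \ref{le_res}, and with it Theorem \ref{th}, remains true when $N>M^2$ is a power of $3$. Since $a\in(0,1)$, the numbers $2^ra$ and $3^sa$ cannot both be integers. One of the two choices of $N$ therefore satisfies \eqref{hyp}.

The controls constructed here meet every requirement of \cite[Theorem 3.1]{CD}, but they act by a different mechanism. Their derivative is small because their amplitude is small, whereas their frequencies stay near fixed gaps of the spectrum as $h\to0$. This is why the adiabatic theorem does not prevent the permutation. Our argument does not analyse the particular motion of high walls simulated in \cite{CD}, and it does not concern the results of that paper on well-posedness for moving points or on numerical approximation.

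\end{document}
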